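# The Long-Run Complexity of MINAP in Bayesian Chains and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum a posteriori (MINAP) problem asks for the least probable configuration of some variables of a Bayesian network, with the others summed out. This article studies its logarithmic value per queried variable when a hidden Markov model is unrolled into a long chain or a deep complete binary tree and all outputs are queried. In chains the value converges polynomially fast, approximating its limit is PSPACE-complete, and a fully polynomial-time approximation scheme exists for every fixed number of hidden states. These results also hold for the lower spectral radius of nonnegative matrices, where the exponent of convergence is shown to be optimal up to a constant factor. In binary trees, with the number of hidden states part of the input, no algorithm approximates the limit within any constant, even if the outputs are Boolean and all their configurations have positive probability. The corresponding quantity for MAP is computable.

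**Keywords:** Bayesian networks, minimum a posteriori, hidden Markov models, lower spectral radius.

## 1. Introduction

Given a Bayesian network (BN) and a set of queried variables, the MAP problem looks for their most probable joint state after the remaining variables are summed out. De Campos (2020) considered the minimisation counterpart, MINAP, which measures how close a distribution is to losing part of its support. He proved it NP-complete in Boolean trees, and observed in experiments that its cost grows with the network much faster than that of MAP. (His question about MAP in Boolean trees is not addressed here.)

Large networks are usually built by repeating a few tables. The probability of the least probable configuration then decays exponentially, and the quantity of interest is the exponent. We determine how hard it is to approximate that exponent in chains and in binary trees. The two answers differ sharply, and the second gives an unconditional separation between MINAP and MAP.

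We use standard notions of complexity theory, in particular PSPACE and fully polynomial-time approximation schemes (FPTAS). Logarithms are in base two, $\log 0=-\infty$, and $b$ is the bit length of the input.

**Definition 1** *A hidden Markov model (HMM) $(\pi,T,O)$ consists of a distribution $\pi$ over $z$ hidden states, a transition table $T$ and an output table $O$ over a finite alphabet $\Sigma$, all rational. Unrolling it along a rooted tree gives the BN with a hidden variable $Y_v$ and an output $X_v$ for each node $v$. The hidden variable of the root has distribution $\pi$, every other $Y_v$ depends on the hidden variable of its parent through $T$, and $X_v$ depends on $Y_v$ through $O$.*

Every such BN is a tree. We say that it has *full support* if $p(\mathbf x)>0$ for every configuration $\mathbf x$ of the outputs.

**Definition 2** *The chain rate of an HMM is $\liminf_n \frac1n\log\min_{\mathbf x}p(\mathbf x)$, where the model is unrolled along the path with $n$ nodes. The tree rate is defined likewise along complete binary trees, with $n=2^h-1$ nodes. Given an HMM and rationals $\rho_0$ and $\varepsilon>0$ written in binary, Gap-MINAP-Chain asks to accept if the chain rate is at most $\rho_0$ and to reject if it is at least $\rho_0+\varepsilon$. Either answer is allowed in between. Gap-MINAP-Tree is the same problem for the tree rate.*

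In a chain, a configuration is a word $w=a_1\cdots a_n$. With $A_a(y,y')=O(y,a)T(y,y')$, its probability is

$$p(w)=\pi A_w\mathbf 1,\qquad A_w=A_{a_1}\cdots A_{a_n}.\tag{1}$$

A *matrix model* is any function of the form (1) in which $\pi$ is a probability vector and the $A_a$ are nonnegative $z\times z$ matrices with row sums at most one. Its rate is defined as for chains. Its *scale* is an integer $\Lambda\ge\max\{1,\log z\}$ such that all nonzero entries of $\pi$ and of the $A_a$ are at least $2^{-\Lambda}$. For rational inputs we can take $\Lambda=O(b)$.

**Definition 3** *The lower spectral radius of a finite family of matrices $(A_a)_{a\in\Sigma}$ is $\lim_n\min_{|w|=n}\|A_w\|^{1/n}$ (Gurvits, 1995).*

Any nonnegative family becomes a matrix model after division by a constant. With $\pi$ uniform, the rate of that model is the logarithm of its lower spectral radius. Table 1 places our results among the known ones.

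**Table 1:** Complexity of approximating long-run values. A dash means that $z$ is part of the input.

| Problem | Structure | $z$ | Result | References |
|---|---|---|---|---|
| MAP | chain | – | computable | Blondel and Nesterov (2005) |
| MAP | binary tree | – | computable | Proposition 15 |
| MINAP | chain | – | PSPACE-complete | Theorem 12 |
| MINAP | chain | $O(1)$ | FPTAS | Theorem 11 |
| MINAP | binary tree | – | undecidable | Theorem 14 |
| Lower spectral radius | signed matrices | – | undecidable | Tsitsiklis and Blondel (1997) |
| Lower spectral radius | nonnegative | – | NP-hard | Tsitsiklis and Blondel (1997) |
| Lower spectral radius | nonnegative | – | PSPACE-complete | Theorem 12 |
| Lower spectral radius | nonnegative | $O(1)$ | FPTAS | Theorem 11 |

The difficulty lies in knowing how long a chain must be before it reveals the rate. For maximisation, length $n$ leaves an error of $O(\log n/n)$ (Bui, 2022). For minimisation, Jungers et al. (2009) remarked that no algorithm for the lower spectral radius was known. The later methods of Guglielmi and Protasov (2013) and Guglielmi and Maiale (2024) do not come with a complexity bound for all nonnegative families.

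The closest work concerns max-plus matrices. Building on Colcombet and Daviaud (2013), Daviaud et al. (2017) proved that the max-plus analogue of the lower spectral radius can be approximated to any accuracy. Mere computability for nonnegative matrices can be deduced from their theorem by cutting products into long blocks. To our knowledge, the polynomial speed of convergence, the polynomial-space bound and the FPTAS are new.

## 2. Rescaling Long Products

We show that any long word can be shortened or lengthened while keeping the zero pattern of its matrix and, approximately, the exponent of every entry. Normalising entries by the length of the word follows Colcombet and Daviaud (2013), and the induction is in the spirit of factorisation forests (Simon, 1990). Related decompositions of polynomial depth appear in Jecker (2021) and Gimbert et al. (2025). The argument below is self-contained and has one level per dimension.

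**Definition 4** *A weighting of dimension $d$ and scale $\Lambda>0$ assigns to each nonempty word $w$ a $d\times d$ matrix $\lambda_w$ over $\mathbb R\cup\{-\infty\}$ such that:*

- *(W1) every finite entry satisfies $|\lambda_w(i,j)|\le\Lambda|w|$;*
- *(W2) $\mu\le\lambda_{uv}(i,j)\le\mu+\Lambda$, where $\mu=\max_q\,(\lambda_u(i,q)+\lambda_v(q,j))$.*

A matrix model gives the weighting $\lambda_w(i,j)=\log A_w(i,j)$. This remains true if sums are replaced by maxima in the matrix products. Two weightings of the same scale can be joined block-diagonally.

Write $i\to_w j$ if $\lambda_w(i,j)$ is finite, and call this relation the *support* of $w$. By (W2), supports compose as relations.

**Theorem 5** *Let $C_d=400d^24^{d^2}$ and $K_d=15(2d+3)C_{d+1}$. Take a weighting of dimension $d$ and scale $\Lambda$, a number $0<\delta\le1$, and $N=(K_d/\delta)^{2d+3}$. For every word $w$ with $|w|\ge N$ and every real $t\ge N$, there is a word $w'$ with the same support such that $\big||w'|-t\big|\le\delta t$ and*

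$$\left|\frac{\lambda_{w'}(i,j)}{|w'|}-\frac{\lambda_w(i,j)}{|w|}\right|\le\Lambda\delta\qquad\text{whenever } i\to_w j .$$

The proof takes three lemmas. The *rank* of $w$ is the largest $r$ for which there are pairs $(i_1,j_1),\dots,(i_r,j_r)$ with $i_a\to_w j_a$ for all $a$, and $i_a\not\to_w j_{a'}$ for $a>a'$. The $i_a$ are distinct, so $r\le d$. A contiguous factor of $w$ has rank at least that of $w$, as one sees by restricting paths from $i_a$ to $j_a$ to the factor.

A *band* of rank $r\ge1$ is a sequence of words $u_1,\dots,u_m$ of rank $r$, called *pieces*, together with *reference states* $p_t^a$ for $0\le t\le m$ and $1\le a\le r$, such that

$$p_{t-1}^a\to_{u_t}p_t^a\ \text{ for all }t,a,\qquad p_0^a\not\to_{u_1\cdots u_m}p_m^{a'}\ \text{ for }a>a'.$$

Any run of consecutive pieces is again a band, since a forbidden connection inside it would extend along the reference states to the two ends. For a state $q$, define

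$$\alpha_t(q)=\min\{a: q\to_{u_t}p_t^a\},\qquad \beta_t(q)=\max\{a: p_{t-1}^a\to_{u_t}q\},$$

with $\min\emptyset=r+1$ and $\max\emptyset=0$.

**Lemma 6** *If $q_0\to_{u_1}q_1\to_{u_2}\cdots\to_{u_m}q_m$ in a band of rank $r$, then*

$$1\le\alpha_1(q_0)\le\beta_1(q_1)\le\alpha_2(q_1)\le\beta_2(q_2)\le\cdots\le\beta_m(q_m)\le r .$$

**Proof** Suppose $\beta=\beta_t(q_t)<\alpha_t(q_{t-1})$. Insert $(q_{t-1},q_t)$ after position $\beta$ in the list of pairs $(p_{t-1}^a,p_t^a)$. Through $u_t$, the state $q_{t-1}$ reaches no $p_t^a$ with $a\le\beta$, and no $p_{t-1}^a$ with $a>\beta$ reaches $q_t$. So $u_t$ has rank above $r$, a contradiction. Hence $1\le\alpha_t(q_{t-1})\le\beta_t(q_t)\le r$.

Next, $p_{t-1}^{\beta_t(q_t)}$ reaches $p_{t+1}^{\alpha_{t+1}(q_t)}$ through $q_t$. Since $u_t,u_{t+1}$ is a band, $\beta_t(q_t)\le\alpha_{t+1}(q_t)$. ■

Call a pair $(i,j)$ in the support of a band *$a$-steady* if $\alpha_1(i)=\beta_m(j)=a$. On every path from $i$ to $j$, all the indices in Lemma 6 then equal $a$. For a band $v=u_1\cdots u_m$ with $m\ge5$, put

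$$G_a(v)=\lambda_{u_2\cdots u_{m-1}}(p_1^a,p_{m-1}^a),\qquad \partial(v)=|u_1u_2|+|u_{m-1}u_m| .$$

**Lemma 7** *Let a band $V$ be cut into consecutive bands $v_1,\dots,v_l$, each with at least five pieces. If $(i,j)$ is $a$-steady for $V$, then*

$$\Big|\lambda_V(i,j)-\sum_s G_a(v_s)\Big|\le4\Lambda\sum_s\partial(v_s).$$

**Proof** First take a single band $v=u_1\cdots u_m$. Steadiness gives $i\to_{u_1}p_1^a$ and $p_{m-1}^a\to_{u_m}j$, so $\lambda_v(i,j)\ge G_a(v)-\Lambda\partial(v)$.

For the other direction, let $y=u_3\cdots u_{m-2}$. By (W1) and (W2), there are states with $i\to_{u_1u_2}q\to_y q'\to_{u_{m-1}u_m}j$ and

$$\lambda_v(i,j)\le\lambda_y(q,q')+\Lambda\partial(v)+2\Lambda .$$

Lemma 6 gives $\beta_2(q)=\alpha_{m-1}(q')=a$. Thus $p_1^a\to_{u_2}q$ and $q'\to_{u_{m-1}}p_{m-1}^a$, which yields $G_a(v)\ge\lambda_y(q,q')-\Lambda\partial(v)$. As $\partial(v)\ge4$, we obtain $|\lambda_v(i,j)-G_a(v)|\le3\Lambda\partial(v)$.

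In general, every path from $i$ to $j$ crosses each $v_s$ by an $a$-steady pair. Add the bounds just proved and maximise over paths. Property (W2) contributes at most $(l-1)\Lambda$ more. ■

For $\theta\in[0,2]$, call $w'$ a *$(\theta,E)$-copy* of $w$ if it has the same support, $|w'|\le2|w|$, and $|\lambda_{w'}-\theta\lambda_w|\le\Lambda E$ on the support. Every word is a $(\theta,|w|)$-copy of itself. By (W2), concatenating $(\theta,E_s)$-copies of $m$ words gives a copy of their concatenation with error

$$E=\sum_sE_s+2(m-1).\tag{2}$$

**Lemma 8** *For every $\theta\in[0,2]$, every word of length $n$ has a $(\theta,\,C_d\,n^{1-1/(2d+1)})$-copy.*

**Proof** A word of rank zero has empty support and is its own copy. Fix an integer $k\ge5$, let $\tau=4^{d^2}$, and put

$$\epsilon_r=\frac{64d(d+1-r)}{k},\qquad B_r=5(5k^2\tau^2)^{d+1-r}-5 .$$

We show, by downward induction on $r\ge1$, that every word $w$ of rank at least $r$ has a $(\theta,\epsilon_r|w|+B_r)$-copy for every $\theta\in[0,2]$. The case $r=d+1$ is vacuous. Let $w$ have rank exactly $r$ and length $n$.

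*Pieces.* Repeatedly remove the shortest prefix of rank $r$. This gives $w=u_1\cdots u_mu_*$, where $u_*$ is empty or has rank above $r$. The word $u_1\cdots u_m$ has rank $r$, and paths witnessing this supply reference states that make it a band. Each $u_t$ is a single letter, or a word of rank above $r$ followed by a letter. By induction and (2), each nonempty $u\in\{u_1,\dots,u_m,u_*\}$ has an $(x,\epsilon_{r+1}|u|+B_{r+1}+3)$-copy for every $x\in[0,2]$.

*Windows.* Set aside a *head* of fewer than $k$ pieces, and group the following pieces into *windows* of exactly $k$. The leftover pieces and $u_*$ form the *tail*. A given piece is among the first two or last two of a window for at most four of the $k$ possible offsets. We may therefore choose the offset so that

$$\sum_{\text{windows }v}\partial(v)\le 4n/k.\tag{3}$$

To *rescale* a window $v$ by $x$ is to replace each of its pieces by the copy above, keeping the reference states. By (2), the result $v'$ is an $(x,e(v))$-copy of $v$, where

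$$e(v)=\epsilon_{r+1}|v|+k(B_{r+1}+5).$$

Applying (2) to the inner pieces gives $|G_a(v')-xG_a(v)|\le\Lambda e(v)$. Also $\partial(v')\le2\partial(v)$. The head and the tail can be rescaled in the same way, with the same bound $e$ on the error of the copy.

*Chunks.* Call a window *long* if its length exceeds $n/k$. There are at most $k-1$ long windows. Rescale them, the head and the tail by $\theta$.

The other windows form at most $k$ runs. Cut each run into *chunks*, closing a chunk as soon as its length reaches $n/k$ or the run ends. There are at most $2k$ chunks, each of length at most $2n/k$.

*Rebuilding a chunk.* Let $V=v_1\cdots v_l$ be a chunk. The *type* of the cut after $v_s$ consists of the support of $v_1\cdots v_s$ and the $r$ reference states at that cut. There are at most $2^{d^2}d^r\le\tau$ types. The windows $v_2,\dots,v_{l-1}$ are the edges of a walk in a directed multigraph on the types that it visits.

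Decompose the walk into a simple path and simple cycles, and fix a spanning tree of the underlying undirected graph. *Protect* the path and every cycle that contains a tree edge. At most $\tau^2$ windows are protected. For each unprotected cycle $C$, let $G(C)\in\mathbb R^r$ be the sum of the vectors $(G_a(v))_a$ over its windows. The polytope

$$\Big\{(x_C):\ 0\le x_C\le2,\quad\sum_Cx_CG(C)=\theta\sum_CG(C)\Big\}$$

contains the constant vector $\theta$. It has $r$ equality constraints, so it has a vertex with at most $r$ coordinates outside $\{0,2\}$. Use this vertex as follows:

- delete the cycles with $x_C=0$;
- take the cycles with $x_C=2$ twice;
- rescale the windows of every other unprotected cycle by $x_C$;
- rescale the protected windows, $v_1$ and $v_l$ by $\theta$.

At most $\tau^2+r\tau+2\le2\tau^2$ windows are rescaled. The multigraph stays connected, and outdegree minus indegree is unchanged at every type. Hence it has an Euler trail with the same ends as the original walk. Let $V'$ consist of the rescaled $v_1$, the windows of this trail in order, and the rescaled $v_l$. (If $l\le2$, we simply rescale every window by $\theta$.)

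By induction along the trail, the support of $V'$ up to each cut is the one recorded in the type. So $V'$ has the support of $V$. The reference states fit together and are unchanged at the two ends, and every piece still has rank $r$, so $V'$ is a band. Its first and last pieces have the same supports and reference states as those of $V$. Therefore $V$ and $V'$ have the same $a$-steady pairs. Both the length and the sum of $\partial$ over windows at most double.

For a steady pair, apply Lemma 7 to $V$ and to $V'$ and use the equations of the polytope. This gives

$$|\lambda_{V'}(i,j)-\theta\lambda_V(i,j)|\le\Lambda\Big(16\sum_s\partial(v_s)+\sum_{v_s\text{ rescaled}}e(v_s)\Big).\tag{4}$$

For any other pair in the support, (W1) bounds the left side by $4\Lambda|V|\le8\Lambda n/k$.

*Assembly.* The head, the tail, the long windows and the chunks divide $w$ into at most $3k+1$ segments. Let $w'$ be the concatenation of their replacements, so that $|w'|\le2n$. Since supports are preserved, the same sequences of states at the segment boundaries are possible in $w$ and in $w'$.

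By Lemma 6, any such sequence crosses at most $r-1$ chunks by a pair that is not steady, because each such crossing raises the index. In total, at most $k+1+4k\tau^2$ windows, counting the head and the tail, were rescaled. Add the errors along a sequence, maximise over sequences, and apply (W2). By (3) and (4), $w'$ is a $(\theta,E)$-copy with

$$E\le\frac{64n}{k}+\frac{8(r-1)n}{k}+\epsilon_{r+1}n+(k+1+4k\tau^2)\,k\,(B_{r+1}+5)+6k\le\epsilon_rn+B_r .$$

This completes the induction.

*Choice of $k$.* Every word now has a copy with error at most $64d^2n/k+5(5k^2\tau^2)^d$. Put $y=n^{1/(2d+1)}$ and $k=\lfloor y/(3\tau)\rfloor$. If $k\ge5$, the error is at most $(384d^2\tau+5)n/y\le C_dn/y$. Otherwise $y<15\tau$, and $w$ is a good enough copy of itself. ■

**Proof of Theorem 5** Join to the weighting a one-dimensional block with value $\Lambda|w|$, which records length. Put $\gamma=1/(2d+3)$ and $\eta(\ell)=C_{d+1}\ell^{-\gamma}$. Then $\eta(N)=\gamma\delta/15$, and $\eta(\ell)\le2\eta(N)<1/10$ for $\ell\ge N/2$.

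Apply Lemma 8 with $\theta\in[1/2,2]$ to a word of length $\ell\ge N/2$. The new length $\ell'$ satisfies $|\ell'-\theta\ell|\le\eta(\ell)\ell$, so $\ell'\ge0.4\ell$. Each finite entry, divided by the length, changes by at most $2\Lambda\eta(\ell)\ell/\ell'\le5\Lambda\eta(\ell)$.

Starting from $w$, use $\theta=1/2$ while the length exceeds $2t$, or $\theta=2$ while it is below $t/2$. These steps start at lengths of at least $N$, and the length moves in one direction by a factor of at least $5/3$ each time. They end at a length $\ell\in[t/2,2t]$. Take one last step with $\theta=t/\ell$. The values of $\eta$ over all steps sum to at most

$$\eta(N)\Big(\frac1{1-0.6^{\gamma}}+2\Big)\le\eta(N)\Big(\frac{2.5}{\gamma}+2\Big)\le\frac{3\eta(N)}\gamma=\frac\delta5 .$$

Hence the normalised entries change by at most $\Lambda\delta$. The final length differs from $t$ by at most $4\eta(N)t\le\delta t$. ■

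## 3. Convergence of MINAP in Chains

For a matrix model, let $m_n=\min_{|w|=n}\log p(w)$ and let $\rho$ be the rate. If some word has probability zero, then so does a word shorter than $2^z$, because a shortest one never repeats the zero pattern of $\pi A_w$ along its prefixes. In that case $m_n=\rho=-\infty$ for all $n\ge2^z$. The next theorem covers the remaining case.

**Theorem 9** *In a matrix model of dimension $z$ and scale $\Lambda$ in which every word has positive probability, $m_n/n$ converges to $\rho$, and for all $n\ge1$,*

$$|m_n/n-\rho|\le8K_z\Lambda\,n^{-1/(2z+3)} .$$

**Proof** Let $\varphi(w)=\max\{\log A_w(i,j):\pi(i)>0\}$. Then

$$|\log p(w)-\varphi(w)|\le\Lambda\qquad\text{and}\qquad-\Lambda|w|\le\varphi(w)\le0.\tag{5}$$

Take $\delta$ and $N$ as in Theorem 5, lengths $n,n'\ge2N$, and a word $w$ attaining $m_n$. With $t=n'/(1+\delta)$, the theorem gives a word $w'$ with $(1-2\delta)n'\le|w'|\le n'$ and $\varphi(w')/|w'|\le\varphi(w)/n+\Lambda\delta$. Extending $w'$ to length $n'$ does not increase its probability, as row sums are at most one. By (5) and $1/N\le\delta$,

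$$\frac{m_{n'}}{n'}\le\frac{\varphi(w)}n+3\Lambda\delta+\frac\Lambda{n'}\le\frac{m_n}n+4\Lambda\delta .$$

By symmetry, $m_n/n$ is a Cauchy sequence, and $|m_n/n-\rho|\le4\Lambda\delta$ for $n\ge2N$. Now choose $\delta=K_z(n/2)^{-1/(2z+3)}$. If this exceeds one, the bound holds anyway, since $m_n/n$ and $\rho$ lie in $[-2\Lambda,0]$. ■

The exponent must decrease with the dimension, in contrast with maximisation.

**Theorem 10** *For every $h\ge1$ there is a matrix model of dimension $z=3h$, with uniform $\pi$ and finite rate, such that $m_n/n-\rho\ge n^{-3/z}-(\log z)/n$ for all $n$.*

**Proof** Let $\Sigma=\{1,\dots,h\}$. For $0\le j\le h$, the *$j$-blocks* of a word are obtained by cutting it after every letter that is at most $j$. For $j\ge1$, let $f_j(w)$ be the sum, over the $(j-1)$-blocks, of the length of the longest $j$-block inside.

For each $j\ge1$ take three states, *before*, *during* and *after*, with these transitions:

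- a letter above $j$ keeps the state;
- the letter $j$ leads from *before* to *before* or *during*, and from the other two states to *after*;
- a letter below $j$ leads from each of the three states to *before* or *during*.

Transitions out of *during* have weight $1/2$, and the others have weight $1/4$. A path selects at most one $j$-block in each $(j-1)$-block and gains a factor of two for each selected letter. Every selection is possible, so for $|w|=n$,

$$\log p(w)\ge-2n+\max_jf_j(w)-\log z .$$

Let $n_j(s)$ be the length of the $j$-block containing position $s$, so that $n_0(s)=n$ and $n_h(s)=1$. Then $f_j(w)\ge\sum_sn_j(s)/n_{j-1}(s)$. For each $s$, the $h$ ratios have product $1/n$. The inequality of arithmetic and geometric means gives $\max_jf_j(w)\ge n^{1-1/h}$.

It remains to show $\rho\le-2$. Take the word of length $n=k^h$ in which every $(j-1)$-block consists of $k$ many $j$-blocks. Each path has weight at most $4^{-n}2^{n/k}$. A path is determined by $j$, its two end states and its selection, so there are at most $9h(k+1)^{n/k}$ paths. Letting $k\to\infty$ finishes the proof. ■

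## 4. Gap-MINAP-Chain is PSPACE-complete

Theorem 9 reduces the limit to a single chain of exponential length. We solve that chain by propagating rounded vectors, as in the FPTAS for MAP of de Campos (2011).

**Algorithm MINAPinChain** (rational matrix model, $0<\varepsilon\le1$):

1. Set $n=\lceil16K_z\Lambda/\varepsilon\rceil^{2z+3}$. Use floating-point numbers with mantissas of $O(\log(z/\varepsilon))$ bits and exponents written in binary.
2. Start with the list that contains only the rounded vector $\pi$.
3. Repeat $n$ times: replace the list by the rounded vectors $vA_a$, for all $v$ in the list and all $a\in\Sigma$, and discard duplicates.
4. Return the least value of $\frac1n\lfloor\log(v\mathbf 1)\rfloor$ over the list.

**Theorem 11** *The rate $\rho$ of a rational matrix model can be computed within additive error $\varepsilon$, or recognised as $-\infty$, in space polynomial in $b$ and $\log(1/\varepsilon)$. For fixed $z$, this can be done in time polynomial in $b$ and $1/\varepsilon$, which is an FPTAS for $2^\rho$. The same bounds hold for computing the lower spectral radius of nonnegative rational matrices within a factor $2^\varepsilon$.*

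**Proof** All numbers are nonnegative, so zeros are computed exactly and relative errors only multiply. Each term of $p(w)$ passes through at most $3nz$ roundings. With a suitable constant in the mantissa length, the computed $\log p(w)$ is within $n\varepsilon/4$ of the true value. The floor in Step 4 costs at most $1/n\le\varepsilon/4$, and Theorem 9 costs at most $\varepsilon/2$. Since $n\ge2^z$, the output is $-\infty$ exactly when $\rho=-\infty$.

Exponents have magnitude $O(n\Lambda)$. A vector and a step counter therefore take $O(z\log(n\Lambda/\varepsilon))$ bits, where $\log n=O(z^3+z\log(\Lambda/\varepsilon))$. For fixed $z$, both $n$ and the size of the lists are polynomial in $b/\varepsilon$.

For general $z$, we do not store the lists. Membership in the final list is checked in nondeterministic polynomial space by guessing one letter at a time, hence in polynomial space (Savitch, 1970). It suffices to run this test on every possible vector. ■

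**Theorem 12** *Gap-MINAP-Chain is PSPACE-complete. It is hard even with $\varepsilon=1$, Boolean outputs and full support. Approximating the lower spectral radius of nonnegative rational matrices, in the same gap sense for its logarithm, is also PSPACE-complete.*

**Proof** Membership follows from Theorem 11. For hardness, we reduce from deciding whether a nondeterministic finite automaton over $\{0,1\}$ accepts all words, which is PSPACE-complete (Meyer and Stockmeyer, 1972). Assume that it has $s$ states, one initial state, and at least one successor for every state and letter.

The HMM outputs a fair control bit. After a 0, it outputs another fair bit, reads it as a letter, moves to a uniformly chosen successor, and repeats. After a control bit 1, it enters a *good* sink if the current state is accepting and a *bad* sink otherwise. The good sink outputs fair bits, while the bad sink outputs 0 with probability $2^{-3s}$. Including the current output in the hidden state puts this model in the form of Definition 1. It has full support.

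If the automaton accepts all words, every output of length $n$ has a run of probability at least $(2s)^{-n}$ that avoids the bad sink. So $\rho\ge-\log(2s)\ge-s$. Otherwise, take the encoding of a rejected word, followed by the control bit 1 and then by zeros. This shows $\rho\le-3s$.

For matrices, hardness follows from a known result. A family of 0/1 matrices has lower spectral radius zero if some product vanishes, and at least one otherwise. Deciding whether a product vanishes is PSPACE-complete (Rampersad et al., 2012). ■

Theorem 5 controls entries from both sides, so it also handles conditional queries.

**Theorem 13** *Let $p$ and $q$ be rational matrix models over one alphabet, in either of which sums may be replaced by maxima. Suppose that $q$ is positive on some word of every length. Then*

$$\liminf_{|w|\to\infty,\ q(w)>0}\ \frac1{|w|}\log\frac{p(w)}{q(w)}$$

*can be computed within $\varepsilon$, or recognised as $-\infty$, in space polynomial in $b$ and $\log(1/\varepsilon)$.*

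**Proof** Assume $\varepsilon\le1$. Join the two weightings with a common scale $\Lambda$, and apply Theorem 5 with $\delta=\varepsilon/(12\Lambda)$. Every word of length at least $N$ has a counterpart with length in $[N,3N]$, and every word in that range has arbitrarily long counterparts.

Passing to a counterpart preserves the vanishing of $p$ and of $q$. When both are positive, the first bound in (5) shows that the displayed quantity changes by at most $2\Lambda\delta+4\Lambda/N\le\varepsilon/2$. It is thus enough to minimise over lengths in $[N,3N]$ with error $\varepsilon/2$. This is done as in Theorem 11, carrying two vectors. ■

Taking $p(\mathbf x,\mathbf e)$ and $p(\mathbf e)$ as the two models gives the rate of conditional MINAP under the worst evidence. Taking $\max_{\mathbf y}p(\mathbf y,\mathbf e)$ and $p(\mathbf e)$ gives the worst-case rate of the posterior probability of the most probable explanation. The theorem also gives the extreme exponential rate of the likelihood ratio between two HMMs, although boundedness of such ratios is undecidable (Chistikov et al., 2022). With exact max-plus arithmetic in place of floating point, the same search approximates the max-plus radius of Daviaud et al. (2017) in polynomial space.

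## 5. Gap-MINAP-Tree is Undecidable

Unrolling the same tables along a binary tree changes the answer completely. The reduction sends the two outcomes of a coin into two subtrees in a hidden order, a device used for automata on infinite trees by Carayol et al. (2014) and Berthon et al. (2021).

**Theorem 14** *For every fixed integer $c\ge3$, no algorithm distinguishes HMMs with tree rate at least $-2$ from HMMs with tree rate at most $-c$. This holds even if the outputs are Boolean, all unrolled networks have full support, and the limit defining the rate exists. Hence the tree rate cannot be approximated within any constant additive error or any constant factor.*

**Proof** The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words. It is undecidable whether the value exceeds $1-1/c$, under the promise that otherwise it is at most $1/c$ (Condon and Lipton, 1989; Madani et al., 2003).

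We first make three changes that preserve the value.

1. Add an end marker that leads from accepting states to a new state $f$ and from other states to a rejecting sink. From now on, $f$ is absorbing and is the only accepting state.
2. Implement each random transition by rejection sampling, with one fair coin per occurrence of a new padding letter. Ignore surplus padding, and reject if another letter arrives before the sampler stops. No word gains probability, and long padding loses arbitrarily little.
3. Encode the letters by bit strings of equal length, rejecting unused strings.

The automaton now has a state set $Q$, an initial state $q_0$, and a next-state function $\Delta(q,a,g)$ of a letter $a\in\{0,1\}$ and a fair coin $g$. Let $\nu$ be its value.

The hidden variable at a node $v$ has three components: a control $S_v\in Q\cup(Q\times\{0,1\}^2)$, an independent fair bit $H_v$, and a bit that is copied to the output $X_v$. Call $v$ *accepting* if the $Q$-component of $S_v$ is $f$. An accepting node outputs 0 with probability $2^{-1-c}$, and any other node outputs a fair bit.

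The root has control $q_0$. Both children of $v$ receive the control

$$\begin{cases}(q,X_v,H_v)&\text{if }S_v=q,\\ \Delta(q,a,g\oplus X_v)&\text{if }S_v=(q,a,g).\end{cases}$$

This is an HMM with full support. The outputs $\mathbf x$ and the hidden bits $\mathbf H$ determine all controls, and

$$p(\mathbf x)=\mathbb E_{\mathbf H}\prod_vp(x_v\mid S_v).\tag{6}$$

Consider a tree with $n$ nodes, and fix any $\mathbf x$. Along the path from the root to a node $v$, the letters read by the automaton are fixed by $\mathbf x$. Each coin is a fresh hidden bit added to a fixed output bit, so the coins are independent and fair. Therefore $v$ is accepting with probability at most $\nu$. Jensen's inequality in (6) gives

$$\log p(\mathbf x)\ge\sum_v\mathbb E_{\mathbf H}\log p(x_v\mid S_v)\ge-n(1+c\nu).\tag{7}$$

Conversely, let $a_1\cdots a_l$ be accepted with probability $P$. For $1\le i\le l$, give output $a_i$ to every node at depth $2(i-1)$, and give outputs 0 and 1 to its two children. Give output 0 to all nodes at depth $2l$ or more.

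Whatever the hidden bits are, the two children of a node carrying a letter use opposite coins. So the $4^l$ nodes at depth $2l$ see every sequence of $l$ coins equally often, and exactly a fraction $P$ of them are accepting. Their descendants are accepting too. Thus every node at depth $2l$ or more contributes a factor of at most $1/2$ to (6), and at least a fraction $P$ of these nodes contribute $2^{-1-c}$. For all deep enough trees,

$$\log p(\mathbf x)\le-(n-4^l+1)(1+cP).\tag{8}$$

By (7) and (8), the limit exists and equals $-1-c\nu$. It is at least $-2$ if $\nu\le1/c$, and below $-c$ if $\nu>1-1/c$. ■

For MAP, each subtree can be optimised for a single hidden state, and the problem becomes easy to approximate in the sense of computability.

**Proposition 15** *With $\max$ in place of $\min$ in Definition 2, the tree rate of every HMM can be computed to any accuracy.*

**Proof** Let all nonzero parameters be at least $2^{-\Lambda}$. Let $M_h(q)$ be the logarithm of the MAP value in the tree with $h$ levels, given hidden state $q$ at the root. Bounding each of the two subtrees from above, and using the best successor state in both for the lower bound, gives

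$$0\le2\max_{q':\,T(q,q')>0}M_h(q')-M_{h+1}(q)\le3\Lambda .$$

Let $R_j$ be the set of states reachable from the support of $\pi$ in exactly $j$ steps. Dividing by $2^{h+1}$ and iterating from level $k$ shows that the rate is within $3\Lambda2^{-k}$ of

$$\liminf_j\max_{q\in R_j}2^{-k}M_k(q).$$

This number is computable, because the sequence $R_j$ is eventually periodic. ■

## 6. Conclusion

In a chain, a configuration of polynomial length in $1/\varepsilon$, for fixed $z$, already exhibits the long-run MINAP value within $\varepsilon$. This gives PSPACE-completeness in general and an FPTAS for a bounded number of states, both for MINAP and for the lower spectral radius of nonnegative matrices. In a binary tree, no computable depth is enough for MINAP, whereas logarithmic depth is enough for MAP.

Two questions are left open. The best exponent of convergence for matrix models is only located between $1/(2z+3)$ and about $3/z$. Also, the trees in Theorem 14 use unboundedly many hidden states, and we do not know whether the tree rate can be approximated for every fixed $z$.
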